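# One Test Label Suffices: A Short Proof That Improper One-Sided Learning of Conjunctions Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Durgin and Juba proved that an efficient improper one-sided learner for conjunctions would refute random CSPs for every predicate that is falsified by a constant string. Their proof composes two reductions, and it uses two Chernoff bounds and a union bound over the learner's possible outputs. We prove the same theorem by a single three-step reduction that needs no concentration inequality and no counting of hypotheses. The reduction trains the learner, waits for the first new example that the hypothesis accepts, and outputs that example's label. On a satisfiable instance the label is usually 1. On a random instance it is essentially an independent coin that is almost always 0.

**Keywords:** Abductive Learning, Reliable Learning, Improper Learning, Random CSP Refutation

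## 1. Introduction

Three models ask a learner for a rule that applies reasonably often and is rarely wrong when it does:

(i) *Heuristic learning* (Pitt and Valiant, 1988) limits the false positives and asks for many true positives.

(ii) *Positive-reliable learning* (Kalai et al., 2012) limits the false positives and asks for few false negatives.

(iii) *Learning to abduce* (Juba, 2016) asks for an event of noticeable probability, conditioned on which the label is nearly always 1.

We work in the third model. A learner for either of the others yields one for the third, as we recall in the appendix.

Conjunctions are the basic test case for these models, since a lower bound for them applies to every class that can express them. Pitt and Valiant (1988) showed that the proper version of the problem is NP-hard. For the improper version, in which the hypothesis may take any form, Bshouty and Burroughs (2005) showed that a learner would yield a PAC-learner for DNF. Daniely and Shalev-Shwartz (2016), using the framework of Daniely et al. (2014), showed that a DNF learner would refute random $k$-SAT. Durgin and Juba (2019) then proved the theorem that concerns us. A learner for conjunctions would refute random instances with $n^d$ constraints, with $d$ independent of the arity, for every predicate falsified by the all-0 or the all-1 string.

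This literature provides two proofs of that theorem. The longer one weakens each constraint to a clause and then chains the two results on DNF. It therefore includes the analysis of Daniely and Shalev-Shwartz, who pack clauses into large constraints, replace half of these by random negated constraints, and express the resulting concepts as DNFs.

The shorter one, and the simplest we know of, is Durgin and Juba's own. They reduce refutation to an intermediate problem, that of distinguishing "explainable" from "scattered" samples, and reduce this in turn to abduction. One Chernoff bound shows that the intended conjunction covers enough of the sample. Another shows that a fixed hypothesis is exponentially unlikely to perform well on a scattered sample. A union bound then extends this to every hypothesis that the learner has time to write down.

**Our results.** We give a direct proof of Durgin and Juba's theorem, for the same learners, under the same assumption, and with the same notion of refutation. It dispenses with the intermediate problem, both Chernoff bounds, and the union bound over hypotheses. The analysis consists of two short claims and Markov's inequality, and it relies on no earlier result. We state it for every predicate that is not identically true, which costs nothing because literals may be negated.

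**Technical overview.** We keep two ideas from Durgin and Juba, both of which descend from Daniely and Shalev-Shwartz. The first is to label the input constraints 0 and fresh random constraints 1. The second is an encoding under which each assignment gives a conjunction that accepts only constraints violated by that assignment. The simplification comes from three changes.

1. *We draw a new random constraint for every positive example,* instead of fixing a finite sample in advance. The probability of the intended conjunction is then known exactly. This removes the first Chernoff bound.

2. *We check one label.* The first test example that a hypothesis $h$ accepts is an exact sample from the distribution conditioned on $h=1$, which is the distribution that the learner's guarantee describes. On a random instance its label is an independent coin, whatever the learner does, unless some input constraint was drawn twice. This removes the empirical estimates, the second Chernoff bound, and the union bound over hypotheses.

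3. *We make positive labels rare,* with probability $1/n$ instead of $1/2$. One label then already has vanishing error on random instances, so no amplification is needed.

Testing a learner on unseen examples is an old idea. It underlies the standard argument that pseudorandom functions cannot be learned (Valiant, 1984; Goldreich et al., 1986). Kothari and Livni (2018) and Daniely and Vardi (2021) obtain distinguishers by estimating a hypothesis's average performance on a held-out sample, and Vadhan (2017) gives a general reduction from refutation to PAC-learning. Our contribution is the observation that, with the three changes above, one held-out label decides the refutation problem.

## 2. Preliminaries

We use the problems and the assumption of Durgin and Juba (2019).

### 2.1. Abductive Learning Problem

The general abduction task specifies a query formula and an alphabet of attributes that hypotheses may use. We need only the special case in which the query is one attribute $y$ and the alphabet consists of all the others.

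**Definition 1** An *efficient improper abductive learner for conjunctions* receives parameters $\mu,\epsilon,\delta$ and independent examples $(z,y)$ from a distribution on $\{0,1\}^N\times\{0,1\}$. Suppose that some conjunction $h^*$ satisfies
$$\Pr[y=1\mid h^*(z)=1]=1\qquad\text{and}\qquad \Pr[h^*(z)=1]\ge\mu .$$
Then, with probability at least $1-\delta$, the learner outputs a hypothesis $h$ such that

(i) $\Pr[y=1\mid h(z)=1]\ge 1-\epsilon$, and

(ii) $\Pr[h(z)=1]\ge 1/p(1/\mu,N,1/(1-\epsilon))$, where $p$ is a fixed positive polynomial.

The hypothesis may have any representation. Producing it and evaluating it take time polynomial in $N$, $1/\mu$, $1/\epsilon$ and $1/\delta$.

### 2.2. Constraint Satisfaction Problems

**Definition 2** Let $P:\{0,1\}^k\to\{0,1\}$. A *$P$-constraint* $C=P(\ell_1,\dots,\ell_k)$ is specified by a tuple of literals on $k$ distinct variables among $x_1,\dots,x_n$. An *instance* is a list $S=(C_1,\dots,C_m)$ of $P$-constraints. In a *random* instance they are independent and uniform.

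*Refuting $P$ with $m=m(n)$ constraints* is *easy* if some randomized $\mathrm{poly}(n)$-time algorithm

(i) outputs "satisfiable" with probability at least $3/4$ on every satisfiable instance, and

(ii) outputs "random" with probability at least $3/4$ on a $1-o_n(1)$ fraction of all instances.

Otherwise it is *hard*.

**Assumption 3 (Uniformly Falsified CSP Hardness, UFC)** There is a function $f(k)=\omega(1)$ such that, for infinitely many $k$, some $k$-ary predicate $P$ with $P(0,\dots,0)=0$ or $P(1,\dots,1)=0$ is hard to refute with $n^{f(k)}$ constraints.

A problem is *UFC-hard* if an efficient algorithm for it would falsify this assumption.

## 3. Main Result: One Test Label Refutes Random CSPs

The last sentence of the following statement is Theorem 7 of Durgin and Juba (2019).

**Theorem 4** *Suppose that conjunctions have an efficient improper abductive learner. Then there is a constant $d$ such that, for every $k$ and every $k$-ary predicate $P$ that is not identically 1, refuting $P$ is easy with any polynomially bounded number $m\ge n^d$ of constraints. In particular, improper abduction of conjunctions is UFC-hard.*

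### 3.1. The Reduction

Fix a string $w$ with $P(w)=0$. We assume $n\ge 2^k$, since the finitely many smaller $n$ can be handled by exhaustive search.

Encode a constraint $C=P(\ell_1,\dots,\ell_k)$ as a string $z=\mathrm{enc}(C)$ of $2n$ bits, indexed by $(v,b)\in[n]\times\{0,1\}$. Put $z_{v,b}=0$ if setting $x_v=b$ forces $\ell_j\ne w_j$ for some $j$, and put $z_{v,b}=1$ otherwise. For an assignment $a\in\{0,1\}^n$, the conjunction $h_a(z)=\bigwedge_{v=1}^n z_{v,a_v}$ then satisfies
$$h_a(\mathrm{enc}(C))=1\iff(\ell_1(a),\dots,\ell_k(a))=w. \tag{1}$$

Let $\mathcal L$ be the learner, run with $N=2n$, $\mu=n^{-2}$ and $\epsilon=\delta=1/12$. Choose an integer $c$ such that, for all $n\ge2$, the number $T=n^c$ is at least $3p(n^2,2n,12/11)$ and bounds the learner's sample size, running time and evaluation time. None of these quantities involves $k$ or $P$, so $c$ depends only on $\mathcal L$.

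We cut off $\mathcal L$, and each evaluation of its hypothesis, after $T$ steps, with the constant 0 as the default result. Thus the following algorithm runs in polynomial time on every input.

> **Algorithm 1:** Refutation by one test label
>
> **Input:** $S=(C_1,\dots,C_m)$
>
> 1. For $t=1,\dots,2T$, independently draw a uniform index $i_t\in[m]$, a uniform constraint $R_t$, and a bit $y_t$ that is 1 with probability $1/n$. Set
> $$z^{(t)}=\begin{cases}\mathrm{enc}(R_t)&\text{if }y_t=1,\\ \mathrm{enc}(C_{i_t})&\text{if }y_t=0.\end{cases}$$
> 2. Run $\mathcal L$ on the first $T$ examples $(z^{(t)},y_t)$ to obtain $h$.
> 3. Let $J$ be the first $t>T$ with $h(z^{(t)})=1$, or $2T$ if there is none. Output "satisfiable" if $y_J=1$ and "random" otherwise.

The draws in step 1 can be simulated with fair coins up to an exponentially small error, which the slack in the bounds below absorbs.

### 3.2. Correctness of The Reduction

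**Claim 5** *For every satisfiable $S$, we have $\Pr[y_J=1]>3/4$.*

**Proof** Fix $S$ and a satisfying assignment $a$. The $2T$ examples are independent draws from one distribution $D$. Since $P(w)=0$, equation (1) shows that $h_a$ rejects every $\mathrm{enc}(C_i)$, so it accepts only examples labeled 1. The $k$ signs of a uniform constraint are independent and uniform, so (1) also gives
$$\Pr_D[h_a(z)=1]=2^{-k}/n\ge\mu .$$
Hence, except with probability $1/12$, the learner returns an $h$ with
$$\Pr_D[y=0\mid h(z)=1]\le 1/12\qquad\text{and}\qquad\Pr_D[h(z)=1]\ge 3/T .$$

Fix such an $h$. The last $T$ examples are independent of it, so it rejects all of them with probability at most $(1-3/T)^T\le e^{-3}$. Given that it accepts one, the first that it accepts is distributed as $D$ conditioned on $h(z)=1$, and so has label 0 with probability at most $1/12$. In total, $\Pr[y_J=0]\le 1/12+e^{-3}+1/12<1/4$. ∎

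**Claim 6** *Over a random $S$ and the algorithm's coins, we have $\Pr[y_J=1]\le 1/n+2T^2/m$.*

**Proof** Two of the indices $i_1,\dots,i_{2T}$ coincide with probability at most $\binom{2T}{2}/m\le 2T^2/m$. Condition on any distinct values of the indices. Then, for every value of the labels, $z^{(1)},\dots,z^{(2T)}$ encode $2T$ independent uniform constraints. So the sequence of strings is independent of the sequence of labels.

The position $J$ is determined by the strings, the first $T$ labels, and the learner's coins. It is therefore independent of $(y_{T+1},\dots,y_{2T})$. Since $J>T$, the label $y_J$ is 1 with conditional probability exactly $1/n$. ∎

### 3.3. Proof of The Main Theorem

**Proof of Theorem 4** Take $d=2c+1$ and $m\ge n^d=nT^2$. Claim 5 gives part (i) of Definition 2. By Claim 6, the probability of the output "satisfiable", averaged over all $S$, is at most $3/n$. By Markov's inequality, it exceeds $1/4$ for at most a $12/n$ fraction of the instances. This gives part (ii).

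Finally, $d$ does not depend on $k$ or $P$, and any $f(k)=\omega(1)$ satisfies $f(k)\ge d$ for all large $k$. So the existence of the learner falsifies Assumption 3. ∎

## 4. Directions For Future Work

Durgin and Juba ask whether their result extends to a broader class of average-case problems. Our proof uses uniformity only to compute the probability $2^{-k}$ in Claim 5. Claim 6 needs only that the $C_i$ and the $R_t$ are independent draws from a common distribution. The argument therefore applies to any efficiently samplable distribution on constraints under which, for every assignment, the literals evaluate to $w$ with probability at least $1/n$. It would be interesting to handle dependent constraints as well. That seems a natural step toward their question about average-case NP-hardness, which we do not resolve.

## References

Nader H. Bshouty and Lynn Burroughs. Maximizing agreements with one-sided error with applications to heuristic learning. *Machine Learning*, 59(1-2):99–123, 2005.

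Amit Daniely and Shai Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proc. 29th COLT*, 2016. arXiv:1404.3378.

Amit Daniely and Gal Vardi. From local pseudorandom generators to hardness of learning. In *Proc. 34th COLT*, 2021. arXiv:2101.08303.

Amit Daniely, Nati Linial, and Shai Shalev-Shwartz. From average case complexity to improper learning complexity. In *Proc. 46th STOC*, pages 441–448, 2014.

Alexander Durgin and Brendan Juba. Hardness of improper one-sided learning of conjunctions for all uniformly falsifiable CSPs. In *Proc. 30th ALT*, PMLR 98, pages 369–382, 2019.

Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *J. ACM*, 33(4):792–807, 1986.

Brendan Juba. Learning abductive reasoning using random examples. In *Proc. 30th AAAI*, pages 999–1007, 2016.

Adam Tauman Kalai, Varun Kanade, and Yishay Mansour. Reliable agnostic learning. *JCSS*, 78(5):1481–1495, 2012.

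Pravesh K. Kothari and Roi Livni. Agnostic learning by refuting. In *Proc. 9th ITCS*, 2018. arXiv:1709.03871.

Leonard Pitt and Leslie G. Valiant. Computational limitations on learning from examples. *J. ACM*, 35(4):965–984, 1988.

Salil Vadhan. On learning vs. refutation. In *Proc. 30th COLT*, PMLR 65, pages 1835–1848, 2017.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

## Appendix A. Variants of The Theorem

Theorem 4 does not depend on this appendix. Here we check that the variants obtainable from Durgin and Juba's argument also follow from ours.

**Reliable and heuristic learning.** A learner in either model, run with tolerance $\eta$, returns an $h$ with $\Pr[h=1\wedge y=0]\le\eta$. Its true-positive probability is at most $\eta$ below that of the best conjunction without false positives. Under the promise of Definition 1, this gives $\Pr[h=1]\ge\mu-\eta$. Taking $\eta=\epsilon\mu/2$ yields $\Pr[h=1]\ge\mu/2$ and $\Pr[y=0\mid h=1]\le\epsilon$. So it is an abductive learner, and Theorem 4 applies. This calculation is one direction of Durgin and Juba's Theorem 12.

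**Larger alphabets.** Let the variables range over a fixed finite set $\Gamma$. Let the literals be drawn uniformly from a family $\Lambda$ of maps $\Gamma\to\Gamma$ such that, for all $\sigma,\tau\in\Gamma$, some map sends $\sigma$ to $\tau$. Define $z_{v,b}$ as before, now for $b\in\Gamma$. Equation (1) still holds, and a uniform constraint satisfies its right-hand side with probability at least $|\Lambda|^{-k}$. The same proof applies with $N=|\Gamma|n$ and $n\ge|\Lambda|^k$.

**Constant $\mu$.** We call the learner with $\mu=n^{-2}$, as Definition 1 permits, whereas Durgin and Juba use a constant depending on $k$. To use a constant, make the labels fair coins, set $\mu=2^{-k-1}$, and choose $c$ to work for all $\mu\ge n^{-2}$. On $nT^2$ constraints, the proofs of Claims 5 and 6 now bound $\Pr[y_J=1]$ below by $3/4$ and above by $1/2+2/n$, respectively.

Run the algorithm on $n$ disjoint blocks of that size, and answer "satisfiable" if at least $5/8$ of the runs do. The runs are independent, both for a fixed satisfiable instance and over a random instance. By Chebyshev's inequality the error is $O(1/n)$ in each case, and the argument of Section 3.3 applies with $d=2c+2$.
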